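# The Exact Regret of Partially Connected Contextual Bandit Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits on a network of $N$ nodes whose reward models are similar but not identical. For the shared part of the model, Deng and Jia (2025) contrast regret of order $\sqrt N$ in a fully connected network with order $N$ in a disjoint one, and they derive their bounds by summing confidence radii. We ask what a partially connected network is worth, and whether a sum of confidence radii can measure that worth exactly. For every convex symmetric similarity structure, we prove that the minimax regret equals the largest cumulative confidence radius, measured in the nuclear norm. The multiplier is exactly one. In fixed dimension the error is $O(\sqrt{T\log\log T})$, uniformly over networks. A decentralized algorithm attains this value with $O(\log^2T)$ communication rounds. For weighted graphs the value has order $\sqrt{T\log T}$, and we compute it as a nested square root along the graph's single-linkage tree. For a connected graph with weights $T^\alpha$, the network factor is $\sqrt{\alpha N+(1-\alpha)N^2}$.

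## 1. Introduction

A platform that sets prices in many cities learns several demand models at once. Some features, such as weather, matter in every city, while others are local. Even the common features rarely have identical effects. Two neighboring cities may respond to rain in almost the same way, and a distant city only roughly so.

Deng and Jia (2025) model such a platform as a network of linear bandits with shared and node-specific coefficients. Their algorithms use a weight matrix meant to let the network range from fully connected, through partially connected, to disjoint. Their stated bounds cover the two ends of this range, where the shared features cost a factor $\sqrt N$ and a factor $N$. Their analysis bounds regret by a sum of network-weighted confidence radii.

This leaves the middle of the range open. *What is a partially connected network worth? Is there a network confidence radius whose sum is the regret, and not merely a bound on it?*

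We give weights a statistical meaning: a link of weight $w$ says that the shared coefficients at its endpoints differ by at most $w^{-1/2}$. As we show, for $1\le w\le T$ such a link acts on the regret only through $\log w$. Bounds that hide logarithms cannot detect this effect, so we determine the leading term exactly.

### 1.1. Related Work

Three lines of work bear on our results.

**Regret and Confidence Radii.** Optimistic analyses bound regret by a multiple of the summed radii (Abbasi-Yadkori et al. 2011). The closest converse is due to Li et al. (2019). They show that geometrically growing features make the elliptical potential lemma tight, and use them to prove an $\Omega(d\sqrt{T\log T})$ lower bound for one agent. Foster et al. (2020) and Zhang (2022) match this order. Jin (2026) studies the dependence on menu size, using an adaptive adversary built on Gaussian posteriors. Foster et al. (2021) characterize general decision problems up to an estimation-complexity factor. These results leave constant or larger gaps.

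**Networked Bandits.** Li and Wang (2022) and Das and Sinha (2024) treat shared and local coefficients under context-diversity assumptions. Cesa-Bianchi et al. (2013) encode a graph in the regularizer, as we do. Do et al. (2023) study uniformly $\varepsilon$-similar agents, and Huang et al. (2025) study a hierarchical Gaussian population. Both give rates, up to logarithms, for a single level of heterogeneity. We allow arbitrary weights and assume no diversity.

**Ideas We Borrow.** Our sampling rule modifies the log-determinant barrier of Foster et al. (2020), which descends from Abe and Long (1999) and Foster and Rakhlin (2020). We replace the logarithm by a power, in the spirit of Audibert and Bubeck (2009). The estimator is analyzed like the online Newton step (Hazan et al. 2007). Uncertainty-dependent scalar weights appear in He et al. (2022), and event-triggered synchronization in Wang et al. (2020). Our radius is the maximal expected inner product of two Gaussian vectors with given covariances (Olkin and Pukelsheim 1982).

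### 1.2. Our Contributions

We attach to each network a deterministic quantity $\mathcal P_T$, its largest normalized cumulative radius.

- **An algorithm.** Net-CubeRoot weights each observation by a matrix that reflects what the network already knows. Its regret is at most $\sqrt T(\mathcal P_T+O(1))$ (Theorem 1).
- **A converse.** The cumulative radius of any bounded design sequence, even one the learner never follows, lower-bounds Bayesian regret (Proposition 2). Hence every algorithm has worst-case regret at least $\sqrt T(\mathcal P_T-O(\sqrt{\log\log T}))$ (Theorem 2).
- **A formula.** For every weighted graph, we evaluate $\mathcal P_T$ by a one-line recursion (Theorem 3).

### 1.3. Structure of the Paper

Section 2 defines the model and Section 3 presents the algorithm. Section 4 states the guarantees with proof sketches. Section 5 evaluates examples, and Section 6 concludes. Appendix A collects notation, and Appendices B–E contain the complete proofs.

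## 2. Problem Formulation

Node $i\in[N]$ has an unknown parameter $\theta_i\in\mathbb R^{d_i}$. Write $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^D$, and let $V_i\subseteq\mathbb R^D$ be the coordinate subspace of node $i$.

In each round $t\le T$, every node receives a finite menu $\mathcal A_{i,t}$. An action $a$ has a feature vector $x_a\in V_i$ and a known offset $b_a\in\mathbb R$, such as a cost. Its mean reward is $f(a)=x_a^\top\theta+b_a$. The nodes act simultaneously, and each observes its mean reward plus independent $\mathcal N(0,1)$ noise. An adversary chooses the menus and may use $\theta$ and all earlier rounds.

**Assumption 1 (Bounded features and parameters).** Features satisfy $\|x_a\|\le1$. The parameter lies in a known compact convex set $\Theta=-\Theta$, on which $\|\theta_i\|\le1$ for all $i$.

The set $\Theta$ describes the network. It can impose any exact or approximate homogeneous linear relations between nodes. The following case is our main example.

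**Definition 1 (Weighted network).** Split $\theta_i=(\theta_{i,c},\theta_{i,s})\in\mathbb R^{d_c}\times\mathbb R^{d_{i,s}}$, with $d_c\ge1$. For symmetric weights $w_{ij}\in[0,\infty]$, let
$$\Theta_w=\{\theta:\ \|\theta_i\|\le1,\ \ \|\theta_{i,c}-\theta_{j,c}\|\le w_{ij}^{-1/2}\ \text{ for all } i,j\}.$$

Infinite weights give the parameter structure of Deng and Jia. Zero weights give disjoint problems.

**Definition 2 (Cumulative regret).** Let
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Big(\max_{a\in\mathcal A_{i,t}}f(a)-f(a_{i,t})\Big).$$
The minimax regret $R^*(T,\Theta)$ is the infimum over algorithms of the supremum of $R(T)$ over $\theta\in\Theta$ and adversaries.

**Remark 1 (Communication network).** Weights measure similarity, and any node may broadcast to the others. The infimum includes fully centralized algorithms.

Throughout, $L=\log T$ and $T$ exceeds a threshold depending only on $D$. Constants in $O(\cdot)$ also depend only on $D$. In particular, $\Theta$ may vary with $T$.

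By John's theorem (John 1948), the maximum-volume ellipsoid $\mathcal E$ inscribed in $\Theta$, within its span, satisfies $\mathcal E\subseteq\Theta\subseteq\sqrt D\,\mathcal E$. Write $\mathcal E=\{K^{1/2}z:\|z\|\le1\}$ with $K\succeq0$. We call $K$ the *shape matrix*. Assumption 1 gives $\|K\|\le N$.

## 3. Online Algorithms

### 3.1. Benchmark Algorithms

One benchmark runs a separate learner at each node. The other pools all data in one regression. Both use a single exploration rate for all directions at a node. In a network, however, a direction that many nodes are learning together needs less exploration per node than a private one. Which directions are effectively private also changes as precision grows.

### 3.2. Adaptive Weight Matrix

The nodes hold a common estimate $\hat\theta$ and a common design matrix $H$. Put $y_a=H^{-1/2}x_a$. If a node samples its action from a distribution $p$, define
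$$\Gamma=\big(\tfrac12\,\mathbb E_{a\sim p}[y_ay_a^\top]\big)^{1/3}.\tag{1}$$
The node weights its observation by $\frac12\Gamma^+$, where $^+$ denotes the pseudoinverse.

The exponent is motivated by a scalar calculation. A weight $\gamma$ costs $1/(4\gamma)$ in exploration and $\gamma^2\,\mathbb E y^2$ in noise. These costs agree at $\gamma=1/(2\Gamma)$.

### 3.3. Net-CubeRoot

**Action selection.** Since $|x_a^\top\theta|\le1$, an action whose offset is more than $2$ below the largest offset is never optimal. The node deletes such actions and shifts offsets and rewards by a known constant, so that $|b_a|\le1$. Let $\hat f(a)=x_a^\top\hat\theta+b_a$.

If some action has $|x_a^\top\hat\theta|>2$, let $p$ be the point mass on that action. Otherwise choose
$$p\in\arg\max_p\ \Big\{\mathbb E_p\hat f+\tfrac32\operatorname{tr}\big(\tfrac12\operatorname{Cov}_p(y)\big)^{1/3}\Big\}.\tag{2}$$
This is a concave program over the simplex.

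**Point estimate.** The pair $(H,\hat\theta)$ stays fixed until some node has gathered enough new information.

> **Algorithm 1: Net-CubeRoot**
>
> **Input:** $K$, $T$. Set $\epsilon=1/(8\sqrt L)$, $H=\sqrt T\,(K+I/T)^{-1}$, $\hat\theta=0$, and buffers $A_i=0$, $g_i=0$.
>
> In each round $t=1,\dots,T$:
>
> 1. Each node $i$ computes $p$ and $\Gamma$, plays $a\sim p$, and observes the reward $r$.
> 2. It updates $A_i\leftarrow A_i+\Gamma^2$ and $g_i\leftarrow g_i+\frac12\Gamma^+y_a\,(r-\hat f(a))$.
> 3. If some $\|A_i\|\ge\epsilon^2/(2N)$, or if $t=T$, the nodes synchronize. With $A=\sum_iA_i$ and $g=\sum_ig_i$, they set $\hat\theta\leftarrow\hat\theta+H^{-1/2}(I+A)^{-1}g$, then $H\leftarrow H^{1/2}(I+A)H^{1/2}$, and clear the buffers.

**Remark 2 (Messages).** Node $i$ needs only $\hat\theta_i$ and the $i$th diagonal block of $H^{-1}$, which determines its vectors $y_a$ up to an isometry. Its contributions $H^{1/2}A_iH^{1/2}$ and $H^{1/2}g_i$ are supported on $V_i$. The set $\Theta_w$ is invariant under a sign change of any node-specific block, so neither $K$ nor $H$ links that block to another node. Each node can therefore eliminate its own block and broadcast only a $d_c\times d_c$ Schur complement and a $d_c$-vector.

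## 4. Theoretical Performance Guarantee

### 4.1. The Cumulative Confidence Radius

For positive semidefinite matrices, define
$$\Sigma_K(Y)=K^{1/2}(I+K^{1/2}YK^{1/2})^{-1}K^{1/2},\qquad s(\Sigma,X)=\operatorname{tr}\big(X^{1/2}\Sigma X^{1/2}\big)^{1/2}.$$
For invertible $K$, we have $\Sigma_K(Y)=(K^{-1}+Y)^{-1}$, the inverse of a ridge design matrix. The quantity $s(\Sigma,X)$ is the nuclear norm of $\Sigma^{1/2}X^{1/2}$. It extends the usual radius, since $s(\Sigma,xx^\top)=\sqrt{x^\top\Sigma x}$.

**Definition 3 (Cumulative radius).** A *design path* is a sum $Y(u)=\sum_iY_i(u)$, $u\in[0,1]$. Each $Y_i$ is continuous and piecewise $C^1$, starts at $0$, and has derivative $\dot Y_i\succeq0$ with range in $V_i$. Set
$$\mathcal S_K(Y)=\int_0^1\sum_{i=1}^Ns\big(\Sigma_K(Y(u)),\dot Y_i(u)\big)\,du,\qquad \mathcal P_T(K)=\sup_{Y:\ Y(1)\preceq TI}\mathcal S_K(Y).$$

We use two properties of this quantity.

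**Lemma 1 (Stability).** We have $\mathcal P_T(K)\le D\sqrt{\log(1+T\|K\|)}$. If $K'\preceq k(K+I/T)$ with $k\ge1$, then $\mathcal P_T(K')\le\mathcal P_T(K)+D\sqrt{\log2k}$.

**Lemma 2 (Convexity).** The map $Y\mapsto s(\Sigma_K(Y),X)$ is convex and differentiable on $Y\succeq0$. If $K,X\preceq I$, its gradient has operator norm at most $1/2$.

### 4.2. Regret Analysis for Net-CubeRoot

We first consider one node in one round. Let $e=H^{1/2}(\theta-\hat\theta)$.

**Proposition 1 (One-step bounds).** Conditionally on the past and the menu:

1. The expected regret is at most $\frac12\operatorname{tr}\Gamma+\|\Gamma e\|^2$.
2. The increment of $g_i$ has mean $\Gamma^2e$ and expected squared norm at most $\frac12\operatorname{tr}\Gamma+\epsilon\|\Gamma e\|^2$.

**Theorem 1 (Cumulative regret of Net-CubeRoot).** Algorithm 1 synchronizes $O(L^2)$ times and satisfies
$$R(T)\le\sqrt T\,\big(\mathcal P_T(K)+O(1)\big).$$

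*Proof sketch of Theorem 1.* Each step lowers $\|e\|^2$ by about $\|\Gamma e\|^2$ and adds noise of about $\frac12\operatorname{tr}\Gamma$. Regret is therefore essentially at most $\sum\operatorname{tr}\Gamma$. This sum is the cumulative radius of the algorithm's own design matrices. Appendix C gives the full proof.

### 4.3. Regret Analysis for Arbitrary Algorithms

Let $\xi\sim\mathcal N(0,1)$. A *quantizer* is an odd function $q$ with finitely many values such that $\mathbb E q(\xi)^2=1$ and $\beta=\mathbb E[\xi q(\xi)]>0$. The sign function has $\beta=\sqrt{2/\pi}$, and finer quantizers bring $\beta$ arbitrarily close to $1$.

**Proposition 2 (Every cumulative radius is a lower bound).** Fix any $T\ge1$, any $K\succeq0$ and a quantizer $q$. Let $X_{i,t}\succeq0$ be deterministic, with range in $V_i$ and $\operatorname{tr}X_{i,t}\le\|q\|_\infty^{-2}$. Put $X_t=\sum_iX_{i,t}$. There is an adversary, using only the observed history, against which every algorithm has Bayesian regret at least
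$$\beta\sum_{t=1}^T\sum_{i=1}^Ns\big(\Sigma_K(X_1+\dots+X_{t-1}),\,X_{i,t}\big)$$
under the prior $\theta\sim\mathcal N(0,K)$.

*Proof sketch of Proposition 2.* The learner may explore more or less than the sequence $X_t$ prescribes. The adversary therefore uses offsets to charge each action the marginal value of the information it provides. By Lemma 2, the radius still to be collected lies above its tangent plane, so no deviation saves more than it costs. Appendix D gives the full proof.

**Theorem 2 (Minimax regret).** For every $\Theta$ satisfying Assumption 1,
$$R^*(T,\Theta)=\sqrt T\,\Big(\mathcal P_T(K)+O\big(\sqrt{\log\log T}\big)\Big).$$

### 4.4. Regret Analysis for Weighted Networks

For a level $z\in[1,T]$, keep the links with $w_{ij}\ge z$. A *cluster* is a connected component at some level, a singleton, or the set $[N]$. Ordered by inclusion, the clusters form the single-linkage tree (Gower and Ross 1969).

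For a cluster $v$, let $\nu_v$ be the largest level at which $v$ lies within one component, with $\nu_v=1$ if there is no such level. Set $\lambda_{[N]}=1$, and $\lambda_v=\nu_{\mathrm{parent}(v)}$ otherwise. Thus $v$ is a component for $z\in(\lambda_v,\nu_v]$. Define, from the leaves upward,
$$\ell_v=\log\frac{\nu_v}{\lambda_v},\qquad C_v=\sqrt{\,|v|\,\ell_v+\Big(\sum_{v'\text{ child of }v}C_{v'}\Big)^2\,}.\tag{3}$$

**Theorem 3 (Cumulative regret of a weighted network).** Uniformly over all weights,
$$R^*(T,\Theta_w)=\sqrt T\,\Big(d_c\,C_{[N]}+\sqrt{\log T}\sum_{i=1}^Nd_{i,s}+O\big(\sqrt{\log\log T}\big)\Big).$$

Since $C_{[N]}^2\ge\sum_v|v|\ell_v=N\log T$, the error is always of lower order.

*Proof sketch of Theorem 3.* While the precision in a direction lies between $\lambda_v$ and $\nu_v$, the nodes of $v$ learn that direction together. If this stage takes a fraction $\tau_v$ of the horizon, it contributes $\sqrt{|v|\ell_v\tau_v}$. Siblings run in parallel, so their values add. A parent and its children compete for time, so their squared values add. A rank count shows that no other matrix path does better. Appendix E gives the full proof.

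### 4.5. Comparisons and Insights

Table 1 lists the cost of one shared feature, in units of $\sqrt{T\log T}$.

| Network | $C_{[N]}/\sqrt{\log T}$ |
|---|---|
| Connected by weights at least $T$ | $\sqrt N$ |
| All weights at most $1$ | $N$ |
| Unlinked groups of sizes $n_j$, with exact sharing inside each | $\sum_j\sqrt{n_j}$ |
| Any connected graph with link weights $T^\alpha$, $0\le\alpha\le1$ | $\sqrt{\alpha N+(1-\alpha)N^2}$ |

*Table 1. Exact network factors.*

**Only a maximum spanning tree matters.** Such a tree determines all clusters. At leading order, a path is worth as much as a complete graph with the same weights.

**Approximate similarity helps slowly.** Suppose all shared coefficients agree to within $\varepsilon\in[T^{-1/2},1]$. The shared term is then
$$d_c\sqrt{T\big(N\log(1/\varepsilon^2)+N^2\log(T\varepsilon^2)\big)}.$$
In the last row of Table 1, coming within a factor $\sqrt2$ of the fully connected value requires $(1-\alpha)(N-1)\le1$.

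**The choice of radius matters.** Deng and Jia use $\tilde s^2=\sum_j\omega_j^2\,x^\top W_j^{-1}x$, with local ridge matrices $W_j$ and $\sum_j\omega_j=1$. Theorem 2 fails for this radius, however the weights are chosen.

To see this, take exact sharing with $d_c=2$ and no local features. Fix pairwise nonparallel unit vectors $n_1,\dots,n_N$, and let $z_t=(T/L)^{t/T}$. Let node $i$ observe $x=\sqrt{z_t-z_{t-1}}\,n_i$ in round $t$. Then $x^\top W_i^{-1}x=\|x\|^2/z_{t-1}$, while $x^\top W_j^{-1}x\ge\|x\|^2\sin^2\angle(n_i,n_j)$ for $j\ne i$. Cauchy–Schwarz gives
$$\tilde s^2\ge\frac{z_t-z_{t-1}}{z_{t-1}+\sum_{j\ne i}\sin^{-2}\angle(n_i,n_j)}.$$
These radii sum to at least $(N-o(1))\sqrt{TL}$, whereas the minimax regret is $(2\sqrt N+o(1))\sqrt{TL}$.

**Remark 3 (Offsets).** If offsets are forbidden and $d_c\ge2$, the lower bound of Theorem 3 holds with $d_c-1$ in place of $d_c$. Apply it to the smaller model with the parameter set scaled by $1/4$, which changes $\mathcal P_T$ by $O(1)$. After deleting dominated actions and shifting, $|b_a|\le1/4$. The features $(2b_a,x_a/2)$ and parameters $(1/2,2\theta_i)$ then reproduce the rewards without offsets.

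## 5. Numerical Examples

The experiments of Deng and Jia split twelve cities into equal sub-networks. Suppose sharing is exact within each of $m$ groups, and the groups are connected by links of weight $T^\alpha$. Recursion (3) gives the factor $\sqrt{12(\alpha+(1-\alpha)m)}$.

| Groups | $\alpha=0$ | $\alpha=0.5$ | $\alpha=0.9$ | $\alpha=1$ |
|---|---|---|---|---|
| 2 of size 6 | 4.90 | 4.24 | 3.63 | 3.46 |
| 3 of size 4 | 6.00 | 4.90 | 3.79 | 3.46 |
| 12 of size 1 | 12.00 | 8.83 | 5.02 | 3.46 |

*Table 2. Limiting factors from Theorem 3. These are evaluations of the formula, not simulations.*

## 6. Conclusion

To leading order, the minimax regret of a network of linear bandits is its largest cumulative nuclear-norm radius. For weighted graphs, this identity gives the whole range between $\sqrt N$ and $N$.

The result has three limitations. The network is known. The asymptotics are for fixed dimension, and the relative error decays slowly. The lower bound uses adaptive menus that are richer than the fixed arms of Deng and Jia. The leading constants for unknown weights and for fixed arms remain open.

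## Appendix A. Notation Summary

| Notation | Description |
|---|---|
| $D$, $L$ | Total dimension $\sum_id_i$; $\log T$ |
| $K$ | Shape matrix of $\Theta$ |
| $\Sigma_K(Y)$ | Posterior covariance for prior $\mathcal N(0,K)$ and design $Y$ |
| $\mathcal I_K(Y)$ | $\log\det(I+KY)$ |
| $s$, $\mathcal S_K$, $\mathcal P_T$ | Radius; its integral along a path; the supremum over paths |
| $H$, $\Gamma$, $e$ | Design matrix, matrix (1) and whitened error of the algorithm |
| $\lambda_v$, $\nu_v$, $\ell_v$ | First level, last level and logarithmic lifetime of cluster $v$ |

## Appendix B. Supporting Results for the Cumulative Radius

We use the following elementary facts.

**(S1)** The value $s(\Sigma,X)$ is the sum of the square roots of the eigenvalues of $\Sigma X$. Hence $s$ is symmetric, and $s(J^\top\Sigma J,X)=s(\Sigma,JXJ^\top)$. If either argument has rank at most $r$, then $s(\Sigma,X)\le\sqrt{r\operatorname{tr}(\Sigma X)}$.

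**(S2)** In each argument, $s$ is increasing, concave, subadditive and homogeneous of degree $1/2$, because $A\mapsto\operatorname{tr}A^{1/2}$ is. Subadditivity is the triangle inequality for the nuclear norm of the block matrix $[A^{1/2},B^{1/2}]$.

**(S3)** The matrix $\Sigma_K(Y)$ is increasing in $K$, is decreasing in $Y$, and equals $\nabla\mathcal I_K(Y)$. Also $\Sigma_{kK}(Y/k)=k\Sigma_K(Y)$, so $\mathcal S_{kK}(Y/k)=\mathcal S_K(Y)$.

*Proof of Lemma 1.* For any matrix function $\Delta(u)\succeq0$, (S1) and Cauchy–Schwarz give
$$\int_0^1\sum_is(\Delta,\dot Y_i)\,du\le\Big(D\int_0^1\operatorname{tr}(\Delta\dot Y)\,du\Big)^{1/2}.$$
With $\Delta=\Sigma_K(Y)$, the last integral is $\mathcal I_K(Y(1))\le D\log(1+T\|K\|)$. This proves the first claim.

For the second, monotonicity lets us assume $K'=k(K+I/T)$. Take $\Delta=\Sigma_{K'}(Y)-\Sigma_K(Y)\succeq0$ and write $Z=Y(1)\preceq TI$. By subadditivity,
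$$\mathcal S_{K'}(Y)-\mathcal S_K(Y)\le\sqrt{D\,(\mathcal I_{K'}(Z)-\mathcal I_K(Z))}.$$
Since $I+Z^{1/2}K'Z^{1/2}\preceq2k(I+Z^{1/2}KZ^{1/2})$, the difference of log-determinants is at most $D\log2k$. **Q.E.D.**

*Proof of Lemma 2.* If $K^{1/2}XK^{1/2}=0$, the map is zero. Otherwise write this matrix as $BB^\top$, with $B$ of full column rank. Put $\Lambda=I+K^{1/2}YK^{1/2}$ and $Q=(B^\top\Lambda^{-1}B)^{-1}$. By (S1), the map equals $\operatorname{tr}Q^{-1/2}$.

For every vector $y$, the quantity $y^\top Qy=\min\{z^\top\Lambda z:B^\top z=y\}$ is concave in $Y$. The function $Q\mapsto\operatorname{tr}Q^{-1/2}$ is convex and decreasing, so the composition is convex. Its gradient is
$$-\tfrac12K^{1/2}\Lambda^{-1/2}\big(\Lambda^{-1/2}BB^\top\Lambda^{-1/2}\big)^{1/2}\Lambda^{-1/2}K^{1/2}.$$
The norm bound follows from $\Lambda\succeq I$. **Q.E.D.**

## Appendix C. Supporting Results for Net-CubeRoot

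Since $H\succeq\sqrt T\,I/(N+1)$, we always have $\|\Gamma\|\le\rho:=(N/\sqrt T)^{1/3}$. Take $T$ large enough that $40D\rho\le\epsilon$. In particular, $\operatorname{tr}\Gamma\le1$.

*Proof of Proposition 1.* Put $\psi_a=\frac12\Gamma^+y_a$, and note that $f(a)-\hat f(a)=y_a^\top e$. From $\mathbb E_p[yy^\top]=2\Gamma^3$ we obtain
$$\mathbb E_p[\psi\,y^\top e]=\Gamma^2e,\qquad\mathbb E_p\|\psi\|^2=\tfrac12\operatorname{tr}\Gamma,\qquad\mathbb E_p(y^\top e)^2\le2\rho\|\Gamma e\|^2.\tag{4}$$
The first identity gives the mean in part 2. The expected squared norm is $\mathbb E_p[\|\psi\|^2(1+(y^\top e)^2)]$. As $28\rho\le\epsilon$, part 2 follows once $\|\psi_a\|^2\le14$ on the support of $p$. We prove this bound and part 1 in two cases.

**Point mass.** Suppose the played action has $|x_a^\top\hat\theta|>2$. Then $|y_a^\top e|\ge1$, so (4) gives $\|\Gamma e\|^2\ge1/(2\rho)\ge4$. The regret is at most $4$, which proves part 1. Also $\|\psi_a\|^2=\frac12\operatorname{tr}\Gamma\le14$.

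**Rule (2).** Let $\bar y=\mathbb E_py$, $S=\operatorname{Cov}_p(y)$ and $\Gamma_0=(S/2)^{1/3}$. Fix an action $a$ and put $z=y_a-\bar y$. The mixture $(1-h)p+h\delta_a$ has covariance $(1-h)(S+hzz^\top)$.

If $z\notin\operatorname{range}S$, this covariance has an additional eigenvalue of order $h$. The objective then gains order $h^{1/3}$ and loses at most order $h$, contradicting optimality. Thus $z\in\operatorname{range}S$, and we may differentiate on that range at $h=0$:
$$\hat f(a)-\mathbb E_p\hat f+\tfrac14\|\Gamma_0^+z\|^2-\tfrac12\operatorname{tr}\Gamma_0\le0.$$
The powers $1/3$ and $2/3$ are operator monotone, so $\Gamma_0\preceq\Gamma$ and $\Gamma_0^2\preceq\Gamma^2$. Hence $z\in\operatorname{range}\Gamma$, $\|\Gamma^+z\|\le\|\Gamma_0^+z\|$, and
$$\hat f(a)-\mathbb E_p\hat f+\tfrac14\|\Gamma^+z\|^2\le\tfrac12\operatorname{tr}\Gamma.\tag{5}$$

For the optimal action $a$, the expected regret is $\hat f(a)-\mathbb E_p\hat f+z^\top e$. Part 1 follows from (5) and $z^\top e\le\frac14\|\Gamma^+z\|^2+\|\Gamma e\|^2$.

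Finally, $|\hat f|\le3$ in this case. For every action, (5) gives $\|\psi_a-\mathbb E_p\psi\|^2\le6+\frac12\operatorname{tr}\Gamma$. Together with (4), this gives $\|\psi_a\|^2\le12+2\operatorname{tr}\Gamma\le14$. **Q.E.D.**

*Proof of Theorem 1.* Summing over all nodes and rounds, let
$$P=\mathbb E\sum\operatorname{tr}\Gamma,\qquad E=\mathbb E\sum\|\Gamma e\|^2.$$
Proposition 1 gives $R(T)\le P/2+E$. All variables below are square integrable by induction on the round, since $\psi$ is bounded.

**Estimation error.** Call the period between synchronizations an epoch. At its end, $\|A\|\le\epsilon^2/2+N\rho^2\le\epsilon^2$. Write $g=Ae+\zeta$, where $\zeta$ is the sum of the centered increments in the epoch. The new whitened error $e'$ satisfies
$$\begin{aligned}
\|e'\|^2&=\|e\|^2+e^\top Ae-2e^\top g+g^\top(I+A)^{-1}g\\
&\le\|e\|^2-e^\top Ae-2e^\top\zeta+(1+1/\epsilon)\|Ae\|^2+(1+\epsilon)\|\zeta\|^2\\
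&\le\|e\|^2-(1-2\epsilon)\,e^\top Ae-2e^\top\zeta+(1+\epsilon)\|\zeta\|^2.
\end{aligned}$$

Order the steps by round and then by node. The epoch containing a step, and its value of $e$, are determined before that step. Hence $\mathbb E[e^\top\zeta]=0$, and $\mathbb E\|\zeta\|^2$ is the expected sum of the conditional variances in the epoch.

Initially $\|e\|^2\le D\sqrt T$, because $\theta\in\sqrt D\,\mathcal E$. Summing over epochs and applying Proposition 1 gives
$$(1-2\epsilon)E\le D\sqrt T+(1+\epsilon)(P/2+\epsilon E).$$
Since $\epsilon\le1/8$, we conclude that
$$R(T)\le(1+5\epsilon)P+2D\sqrt T.\tag{6}$$

**Growth of the design.** Step $(i,t)$ contributes $M_{i,t}=H^{1/2}\Gamma^2H^{1/2}$ to $H$. This matrix has range in $V_i$, and $\operatorname{tr}\Gamma=s(H^{-1},M_{i,t})$.

Put $n=2NT$. The scalar inequality $y^{2/3}\le1/n+\sqrt n\,y$ gives $M_{i,t}\preceq H/n+\sqrt n\,I$. The initial matrix satisfies $H_0\preceq T^{3/2}I$. Summing over the $n/2$ steps, the final matrix satisfies
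$$H_{\rm fin}\preceq T^{3/2}I+\tfrac12H_{\rm fin}+\tfrac12n^{3/2}I.$$
Thus $H_{\rm fin}\preceq kT^{3/2}I$, where $k=2+(2N)^{3/2}$. Each synchronization before the last multiplies $\det H$ by at least $1+\epsilon^2/(2N)$. There are therefore $O(L/\epsilon^2)=O(L^2)$ synchronizations.

**Cumulative radius.** Set $Y_i(t/T)=T^{-1/2}\sum_{\tau\le t}M_{i,\tau}$ and interpolate linearly. Then $Y(1)\preceq kTI$. Put $K'=K+I/T$.

For $u\in((t-1)/T,t/T)$, we have $\dot Y_i=\sqrt T\,M_{i,t}$. The matrix $H$ used in round $t$ satisfies $H_0+\sqrt T\,Y(u)\preceq(1+\epsilon^2)H$. Therefore
$$s(H^{-1},M_{i,t})\le(1+\epsilon^2)\,T^{-1/2}\,s\big(\Sigma_{K'}(Y(u)),\dot Y_i(u)\big).$$
Average over $u$ and sum over steps. On every sample path,
$$\sum\operatorname{tr}\Gamma\le(1+\epsilon^2)\sqrt T\,\mathcal S_{kK'}(Y/k)\le(1+\epsilon^2)\sqrt T\,\big(\mathcal P_T(K)+O(1)\big),$$
by (S3) and Lemma 1. Substitute this into (6) and use $\epsilon\,\mathcal P_T(K)=O(1)$. **Q.E.D.**

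## Appendix D. Supporting Results for Arbitrary Algorithms

*Proof of Proposition 2.* Define $U_T=0$ and, backward in time,
$$U_{t-1}(Z)=\beta\sum_is(\Sigma_K(Z),X_{i,t})+U_t(Z+X_t).\tag{7}$$
The claimed bound is $U_0(0)$. By Lemma 2, each $U_t$ is convex and differentiable.

**The adversary.** Let $x_{i,t}$ be the features actually played, and put $Z_t=\sum_{\tau\le t}\sum_ix_{i,\tau}x_{i,\tau}^\top$. Before round $t$, the posterior of $\theta$ is Gaussian with some mean $m$ and covariance $\Sigma=\Sigma_K(Z_{t-1})$. Set
$$G=-\nabla U_t(Z_{t-1}+X_t).$$
Factor $X_{i,t}=FF^\top$, where $F$ has $d_i$ orthogonal columns in $V_i$. Node $i$ is offered the features and offsets
$$x=Fv\quad\big(v\in q(\mathbb R)^{d_i}\big),\qquad b=-x^\top m-x^\top Gx.$$
These satisfy $\|x\|^2\le\|q\|_\infty^2\operatorname{tr}X_{i,t}\le1$. The mean reward is $x^\top(\theta-m)-x^\top Gx$.

**One round.** Condition on the history and on the actions of round $t$. This leaves the posterior unchanged. The chosen action has expected reward $-x_{i,t}^\top Gx_{i,t}$.

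The vector $F^\top(\theta-m)$ is distributed as $(F^\top\Sigma F)^{1/2}\xi$, with $\xi\sim\mathcal N(0,I)$. The best action is at least as good as $v=q(\xi)$, with $q$ applied coordinatewise. Since $\mathbb E[v\xi^\top]=\beta I$ and $\mathbb E[vv^\top]=I$, its expected reward is at least
$$\beta\,s(\Sigma,X_{i,t})-\operatorname{tr}(GX_{i,t}).$$
The conditional regret of round $t$ is therefore at least
$$\beta\sum_is(\Sigma,X_{i,t})+\operatorname{tr}\big(G(Z_t-Z_{t-1}-X_t)\big).$$
By convexity, the trace term is at least $U_t(Z_{t-1}+X_t)-U_t(Z_t)$. By (7), the conditional regret is at least $U_{t-1}(Z_{t-1})-U_t(Z_t)$. These terms telescope to $U_0(0)$. **Q.E.D.**

*Proof of Theorem 2.* Theorem 1 gives the upper bound. We prove the lower bound, assuming $L\ge16$.

**Quantizer.** For $|\xi|\le\sqrt L$, let $q_0(\xi)$ round $\xi$ toward zero to a multiple of $L^{-1/2}$. Set $q_0(\xi)=0$ otherwise. Then
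$$\mathbb E(\xi-q_0(\xi))^2\le(1+\mathbb E\xi^4)/L=4/L.$$
Normalizing $q_0$ to unit variance gives a quantizer with $\beta^2\ge1-4/L$ and $\|q\|_\infty^2\le4L$.

**Discretization.** Take a design path with $Y(1)\preceq TI$. Reparametrize it by the clock
$$u'=(1-1/L)\,u+\frac{\operatorname{tr}Y(u)}{LDT},$$
and extend it as a constant up to $u'=1$. The new path $\tilde Y$ has derivative of trace at most $LDT$. Since $du'/du\ge1-1/L$, homogeneity gives $\mathcal S_{K'}(\tilde Y)\ge\sqrt{1-1/L}\,\mathcal S_{K'}(Y)$ for every $K'$.

Let $k=4DL^2$ and $X_{i,t}=\big(\tilde Y_i(t/T)-\tilde Y_i((t-1)/T)\big)/k$. Then $\operatorname{tr}X_{i,t}\le1/(4L)$. Apply Proposition 2 with prior covariance $K/k$. By (S3), the Bayesian regret is at least
$$\beta\sum_{t,i}s\Big(\Sigma_{K/k^2}\big(\tilde Y(\tfrac{t-1}T)\big),\,kX_{i,t}\Big)\ \ge\ \beta\sqrt T\,\mathcal S_{K/k^2}(\tilde Y).$$
The inequality uses Jensen's inequality in the second argument and monotonicity in the first.

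**Restriction to $\Theta$.** Since $\mathcal E\subseteq\Theta$,
$$\Pr(\theta\notin\Theta)\le\Pr(\chi_D^2>k)\le2^{D/2}e^{-DL^2}.$$
We have $K/k\preceq I$, so Lemma 2 gives $\|G\|\le NT/2$. The regret of one step is at most $2\|\theta-m\|+2\|G\|$, and $\mathbb E\|\theta-m\|^2\le D$. The total regret therefore has root mean square $O(T^2)$. By Cauchy–Schwarz, the event $\theta\notin\Theta$ contributes $O(1)$ to the Bayesian regret.

Taking the supremum over $Y$ yields
$$R^*(T,\Theta)\ge(1-O(1/L))\sqrt T\,\mathcal P_T(K/k^2)-O(1).$$
Lemma 1 gives $\mathcal P_T(K/k^2)\ge\mathcal P_T(K)-D\sqrt{\log2k^2}$ and $\mathcal P_T(K)=O(\sqrt L)$. The claim follows. **Q.E.D.**

## Appendix E. Supporting Results for Weighted Networks

*Proof of Theorem 3.* By Theorem 2, it suffices to show that
$$\mathcal P_T(K)=d_cC_{[N]}+\sqrt L\sum_id_{i,s}+O(1).$$
We use the following form of recursion (3):
$$C_{[N]}=\max\Big\{\sum_v\sqrt{|v|\ell_v\tau_v}\ :\ \tau\ge0,\ \ \sum_{v\ni i}\tau_v\le1\text{ for all }i\Big\}.\tag{8}$$
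It follows by induction from the leaves, because
$$\max_{0\le\tau\le1}\Big(\sqrt{|v|\ell_v\tau}+\sqrt{1-\tau}\sum_{v'\text{ child of }v}C_{v'}\Big)=C_v.$$
The square root has infinite slope at zero, so a maximizer in (8) has $\tau_v>0$ whenever $\ell_v>0$.

**Step 1: Reduction to a tree covariance.** Let $K_w$ be the covariance of the Gaussian vector
$$\theta_{i,c}=\sum_{v\ni i}\delta_v,\qquad\delta_v\sim\mathcal N(0,I/\lambda_v),\qquad\theta_{i,s}\sim\mathcal N(0,I),\tag{9}$$
where the $\delta_v$ and $\theta_{i,s}$ are independent. Thus
$$x^\top K_wx=\sum_v\frac1{\lambda_v}\Big\|\sum_{i\in v}x_{i,c}\Big\|^2+\sum_i\|x_{i,s}\|^2.\tag{10}$$
There are at most $2N$ clusters. Let $h(x)=\max_{\theta\in\Theta_w}x^\top\theta$, so that $x^\top Kx\le h(x)^2\le D\,x^\top Kx$.

Given $\theta\in\Theta_w$, choose a representative node in each cluster. Let $\delta_v$ be the shared coefficient of the representative of $v$ minus that of its parent's representative, subtracting zero at the root. Then $\theta_{i,c}=\sum_{v\ni i}\delta_v$. If $\lambda_v>1$, the two representatives are joined by fewer than $N$ links of weight at least $\lambda_v$. If $\lambda_v=1$, then $\|\delta_v\|\le2$. In both cases $\|\delta_v\|\le2N\lambda_v^{-1/2}$. Cauchy–Schwarz gives $h(x)^2=O(x^\top K_wx)$.

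Conversely, if $\lambda_v<T$, every link leaving $v$ has weight at most $\lambda_v$. We may therefore assign any vector of length $\lambda_v^{-1/2}$ to all shared blocks in $v$, and zero elsewhere, without leaving $\Theta_w$. So the term of $v$ in (10) is at most $h(x)^2$. If $\lambda_v=T$, the term is at most $N\|x\|^2/T$. Each local term is at most $h(x)^2$.

Hence $K\preceq O(1)K_w$ and $K_w\preceq O(1)(K+I/T)$. Lemma 1 gives $\mathcal P_T(K)=\mathcal P_T(K_w)+O(1)$.

**Step 2: A path attaining the formula.** Let $\tau$ maximize (8). Give each cluster a time interval of length $\tau_v$, starting when its parent's interval ends. The root starts at $0$. During this interval, for every $i\in v$, let $z_i(u)$ grow geometrically from $\lambda_v$ to $\nu_v$. After its last interval, keep $z_i=T$. Set
$$Y_i(u)=(z_i(u)-1)I_{d_c}\oplus(T^u-1)I_{d_{i,s}}.$$

The feature coordinates decouple, and each local coordinate contributes exactly $\sqrt L$.

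Consider one shared coordinate during the interval of a cluster $v$ with $\ell_v>0$. All $i\in v$ have the same value $z_i=z$, and $\dot z=z\ell_v/\tau_v$. Conditioning on every increment in (9) except $\delta_v$ can only reduce posterior variance. The posterior variance at each $i\in v$ is therefore at least $1/(\lambda_v+|v|z)$. The nodes of $v$ contribute at least
$$|v|\int\sqrt{\frac{z\ell_v/\tau_v}{\lambda_v+|v|z}}\,du\ \ge\ \sqrt{\frac{|v|\ell_v}{\tau_v}}\int\Big(1-\frac{\lambda_v}z\Big)du\ \ge\ \sqrt{|v|\ell_v\tau_v}-\sqrt{|v|}.$$
The last step uses $\int(\lambda_v/z)\,du\le\tau_v\min\{1,1/\ell_v\}\le\tau_v/\sqrt{\ell_v}$. Summing over clusters and coordinates proves the lower bound on $\mathcal P_T(K_w)$.

**Step 3: Decomposition of an arbitrary path.** Let $Y$ be any design path with $Y(1)\preceq TI$. View $Y_i$ as a $d_i\times d_i$ matrix with shared and local blocks. Define $d_c\times d_c$ matrices
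$$Q_{\{i\}}=Y_i^{cc}-Y_i^{cs}(I+Y_i^{ss})^{-1}Y_i^{sc},\qquad Q_v=\sum_{v'\text{ child of }v}\nu_vQ_{v'}(\nu_vI+Q_{v'})^{-1}.$$
They vanish at $u=0$ and satisfy $0\preceq Q_v\preceq N\nu_vI$.

Under (9), $\mathbb E\exp(-\frac12\theta^\top Y\theta)=\exp(-\frac12\mathcal I_{K_w}(Y))$. Integrate out the local blocks, and then the $\delta_v$ from the leaves upward. For $\delta\sim\mathcal N(0,I/\lambda)$,
$$\mathbb E\,e^{-(m+\delta)^\top Q(m+\delta)/2}=\det(I+Q/\lambda)^{-1/2}\,e^{-m^\top\lambda Q(\lambda I+Q)^{-1}m/2}.$$
We obtain
$$\mathcal I_{K_w}(Y)=\sum_i\log\det(I+Y_i^{ss})+\sum_v\log\det(I+Q_v/\lambda_v).\tag{11}$$

The differential of each map in the recursion is a congruence. For the leaf map, it is congruence by $[\,I,\,-Y_i^{cs}(I+Y_i^{ss})^{-1}]$. For $Q\mapsto\nu Q(\nu I+Q)^{-1}$, it is congruence by $\nu(\nu I+Q)^{-1}$. Hence $dQ_v=\sum_{i\in v}J_{i,v}\,dY_i\,J_{i,v}^\top$ for some matrices $J_{i,v}$.

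Differentiating (11) in $Y_i$ shows that the $i$th diagonal block of $\Sigma_{K_w}(Y)$ is
$$\big(0\oplus(I+Y_i^{ss})^{-1}\big)+\sum_{v\ni i}J_{i,v}^\top(\lambda_vI+Q_v)^{-1}J_{i,v}.$$
Put $X_{i,v}=J_{i,v}\dot Y_iJ_{i,v}^\top\succeq0$, so that $\sum_{i\in v}X_{i,v}=\dot Q_v$. By (S1) and (S2),
$$s(\Sigma_{K_w}(Y),\dot Y_i)\le s\big((I+Y_i^{ss})^{-1},\dot Y_i^{ss}\big)+\sum_{v\ni i}s\big((\lambda_vI+Q_v)^{-1},X_{i,v}\big).\tag{12}$$
As in Lemma 1, the first term integrates to at most $d_{i,s}\sqrt{\log(1+T)}$.

**Step 4: Counting ranks.** Split $(\lambda_vI+Q_v)^{-1}=B_v+B_v'$ spectrally. Here $B_v$ corresponds to the eigenvalues of $Q_v$ in $(\lambda_v/|v|,\ \nu_v/|v|]$, and $B_v'$ to the rest.

For a continuous function $\phi\ge0$, the chain rule for trace functions gives
$$\int_0^1\operatorname{tr}(\phi(Q_v)\dot Q_v)\,du\le d_c\int_0^{N\nu_v}\phi(y)\,dy.$$
Since $\dot Q_v\succeq0$, approximation from above extends this to piecewise continuous $\phi$. Restricting $\phi(y)=1/(\lambda_v+y)$ to the two spectral sets yields
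$$\int_0^1\operatorname{tr}(B_v\dot Q_v)\,du\le d_c\ell_v,\qquad\int_0^1\operatorname{tr}(B_v'\dot Q_v)\,du\le d_c\log(2N^2).$$

Let $\tau_v=d_c^{-1}\int_0^1\operatorname{rank}B_v\,du$. Subadditivity, (S1) and Cauchy–Schwarz now give
$$\int_0^1\sum_{i\in v}s\big((\lambda_vI+Q_v)^{-1},X_{i,v}\big)\,du\le d_c\sqrt{|v|\ell_v\tau_v}+O(1).\tag{13}$$

It remains to show that $\tau$ is feasible in (8). Fix a time, and let $k_v$ count the eigenvalues of $Q_v$ above $\lambda_v/|v|$. For a child $v'$ of $v$, we have $\lambda_{v'}=\nu_v$ and
$$Q_v\succeq\nu_vQ_{v'}(\nu_vI+Q_{v'})^{-1}.$$
The right side has $k_{v'}$ eigenvalues above $\nu_v/(|v'|+1)\ge\nu_v/|v|$. So $Q_v$ has at least $k_{v'}$ eigenvalues above $\nu_v/|v|$, and
$$\operatorname{rank}B_v\le k_v-k_{v'}.$$
At a leaf, $\operatorname{rank}B_v\le k_v$. Telescoping from the root to $\{i\}$ gives $\sum_{v\ni i}\operatorname{rank}B_v\le d_c$, and hence $\sum_{v\ni i}\tau_v\le1$.

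Combining (8), (12) and (13),
$$\mathcal S_{K_w}(Y)\le d_cC_{[N]}+\sqrt L\sum_id_{i,s}+O(1).$$
This matches Step 2. **Q.E.D.**
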